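# Finding One of Multiple Secrets in Mastermind

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codemaker hides a set $H\subseteq\{0,1\}^d$ of at most $n$ secrets. Each query from $\{0,1,2\}^d$ is answered with its Hamming distance to $H$. Prabhu and Woodruff studied the cost of learning all of $H$. We ask for the cost of finding just one secret. For $n=1$ this is coin weighing, which takes $\Theta(d/\log d)$ queries. We show that adding secrets can make the task harder: its worst-case complexity is $\Theta(d)$, even for adaptive randomized algorithms. This takes very many secrets, since $O(d/\log d)$ randomized queries suffice whenever $n\le 2^{d/\log^3 d}$. The randomized complexity is $o(d)$ if and only if $\log n=o(d)$, and the deterministic complexity is $o(d)$ if and only if $n=o(d)$. Our methods also learn all of $H$ with $O(nd/\log d)$ queries when $n=\mathrm{poly}(d)$, which closes the logarithmic gap of Prabhu and Woodruff in this range.

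## 1 Introduction

In two-color Mastermind, a codebreaker identifies a secret $d$-bit string from its Hamming distances to a sequence of guesses. Testing the bits one by one takes about $d$ guesses. Erdős and Rényi [ER63] showed that the right answer is $\Theta(d/\log d)$, because a well-chosen guess reveals $\Theta(\log d)$ bits. Chvátal [Chv83] and Martinsson and Su [MS24] obtained the same saving with more colors.

### 1.1 Winning With Any Secret

Prabhu and Woodruff [PW24] introduced games with a set of secrets, all of which must be learned. An actual game, however, ends as soon as the codebreaker hits a secret. We study this goal with the oracle of their Problem 3.

> **Problem 1.** A nonempty set $H\subseteq\{0,1\}^d$ with $|H|\le n$ is hidden. A query $q\in\{0,1,2\}^d$ returns $\min_{x\in H}\mathrm{dist}(q,x)$. Output one element of $H$.

> **Problem 2** ([PW24]). With the same oracle, output all of $H$.

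Each additional secret gives another way to win. It can also mask the others, since an answer does not say which secret produced it. *Can additional secrets make the game harder to win, and how many does it take?*

### 1.2 Motivation

**Leaking a record.** A service that reports only the distance to its closest stored record is compromised once any record is extracted. Problem 1 asks whether a larger database resists for longer.

**Optimization.** A query reveals the optimal value over $H$ of a linear objective with coefficients in $\{-1,0,1\}$. Problem 1 asks how many such values are needed to produce a feasible point. The standard self-reduction uses $d$.

### 1.3 Our Contributions

For $1\le n\le 2^d$, let $D(d,n)$ be the deterministic query complexity of Problem 1. Let $R(d,n)$ be its randomized complexity with success probability $2/3$. In Section 3 we prove

$$\Omega\Big(\frac d{\log d}+\log n\Big)\le R(d,n)\le O\Big(\frac d{\log d}+d^{2/3}\log^{1/3}n\Big),$$

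$$\Omega\Big(\frac d{\log d}+\min(n,d)\Big)\le D(d,n)\le O\Big(\frac d{\log(2+d/n)}\Big).$$

So the self-reduction is optimal up to a constant factor for unrestricted $H$. The hard sets are defined by a single linear inequality. On the other hand, up to $2^{d/\log^3d}$ secrets cost a randomized codebreaker only a constant factor more than one secret does.

Section 4 shows that Problem 2 has randomized complexity $\Theta(nd/\log d)$ for $n=\mathrm{poly}(d)$. Section 5 shows that, with about $d$ colors, the extra character gives a polynomial speedup for finding one secret.

### 1.4 Related Work

For Problem 2, [PW24] gave an $O(nd)$ algorithm and an $\Omega(nd/\log d)$ lower bound. Their algorithm finds each secret with the $d$-query self-reduction. We know of no better earlier bound for Problem 1, nor of a lower bound beyond counting. Later work by Black and So [BS26] and by Black, Roy and Soriano [BRS26] treats oracles that return a nearest point, for which finding one secret is trivial. Barvinok and Samorodnitsky [BS01] estimate $|H|$ from distances to random points. Orlin, Punnen and Schulz [OPS09] recover solutions from optimal values when large coefficients are allowed.

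Without the extra character, an $\Omega(d)$ bound is immediate: if $H$ is a random coset of a perfect Hamming code, every wrong guess returns $1$. (Perfect codes also underlie the lower bound in [BRS26].) With the extra character, this instance takes only $O(\log d)$ queries, one for each check position.

We borrow several general ideas. The lower bound follows Assouad's coordinatewise method [Ass83] and studies the convex cells of a decision tree, as in [RV08]. It is guided by the principle that continuous unknowns cannot be compressed by linear measurements [WV10]. The analysis of the randomized algorithm uses an exchange argument in the style of [GW01]. It also uses a union bound over short fingerprints, as in sample compression [LW86] and the container method [BMS15, ST15].

## 2 Preliminaries

### 2.1 Notation

Logarithms are in base $2$, and we write $*$ for the extra character. Let $\mathrm{err}(q,x)$ count the coordinates $i$ with $q_i\ne *$ and $q_i\neq x_i$. Put $F(q)=\min_{x\in H}\mathrm{err}(q,x)$, and let $\mathrm{Opt}(q)$ be the set of minimizers. The oracle returns $F(q)$ plus the number of stars, so we regard it as returning $F(q)$.

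For a set $S$ of starred coordinates, $q[S\gets\beta]$ is $q$ with the bit $\beta$ written throughout $S$. We write $\Delta(x,y)$ for the set of coordinates where $x$ and $y$ differ, $w(S)$ for $\sum_{i\in S}w_i$, and $\mathrm{TV}$ for total variation distance.

### 2.2 Some Useful Facts

**Fact 2.1** (Coin weighing [ER63]). For every $t\ge2$ there are sets $W_1,\dots,W_m\subseteq[t]$, with $m\le t$ and $m=O(t/\log t)$, such that every $u\in\{0,1\}^t$ is determined by $u(W_1),\dots,u(W_m)$.

**Fact 2.2** (Self-reduction [PW24]). If $F(q)=0$ and $q_i=*$, one query finds a bit $\beta$ with $F(q[\{i\}\gets\beta])=0$.

A weighing may be spoiled by a second secret, but this can be detected. The *test* $(b,S)$ queries $b$, $b[S\gets0]$ and $b[S\gets1]$. It *passes* if
$$F(b[S\gets0])+F(b[S\gets1])=2F(b)+|S|.$$

**Lemma 2.3.** Let $x\in\mathrm{Opt}(b)$. The test $(b,S)$ passes if and only if $x$ is optimal for both $b[S\gets0]$ and $b[S\gets1]$. In that case $x(S)=F(b[S\gets0])-F(b)$.

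*Proof.* The errors of $x$ on these two queries are $F(b)+x(S)$ and $F(b)+|S|-x(S)$. Each is an upper bound on the corresponding value of $F$. ∎

## 3 Results for Problem 1

### 3.1 A Simple Deterministic Algorithm

**Overview of Algorithm 1.** We weigh one block of coordinates at a time, and use the self-reduction on blocks where a test fails. The positions in a block, called *slots*, are identified with $[t]$. The last block may have empty slots.

> **Algorithm 1**
> 1. Cut $[d]$ into blocks of $t$ slots, and set $p=*^d$.
> 2. For each block in turn, run the tests $(p,W_1),\dots,(p,W_m)$ on it. If all pass, extend $p$ to the block by Fact 2.1. Otherwise extend $p$ by Fact 2.2.
> 3. Output $p$.

**Theorem 3.1.** $D(d,n)=O(d/\log(2+d/n))$.

Let $T$ be a block and $U$ the union of the earlier blocks. We say that $y$ *disturbs* $x$ at $T$ if $|\Delta(x,y)\cap T|>|\Delta(x,y)\cap U|$.

**Lemma 3.2.** Let $p$ equal $x\in H$ on $U$ and $*$ elsewhere. If a test $(p,S)$ with $S\subseteq T$ fails, then some $y\in H$ disturbs $x$ at $T$.

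*Proof.* By Lemma 2.3, there are $y\in H$ and $q=p[S\gets\beta]$ with
$$0>\mathrm{err}(q,y)-\mathrm{err}(q,x)\ge|\Delta(x,y)\cap U|-|\Delta(x,y)\cap T|.\qquad∎$$

*Proof of Theorem 3.1.* By Lemma 2.3 the algorithm maintains $F(p)=0$, so its output $x$ is a secret. Whenever $y$ disturbs $x$, the quantity $|\Delta(x,y)\cap U|$ is less than $t$ and then increases. So at most $nt$ blocks contain a failing test, and the cost is $O(d/\log t+nt^2)$. Take $t=\lfloor(d/n)^{1/3}\rfloor$ if $n\le d/8$, and use the self-reduction otherwise. ∎

### 3.2 A Randomized Algorithm for Subexponentially Many Secrets

**Overview of Algorithm 2.** When $n$ is large, a secret may be disturbed at every block. We therefore aim for a secret $x$ that is nearest to a random partial assignment $z$. When a test fails, we locate one responsible coordinate and set it aside.

The analysis has two steps. First, coordinates where $x$ disagrees with $z$ are rarely set aside. Second, the algorithm uses only a small sample of these disagreements, so it cannot set aside many coordinates while avoiding them.

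Let $t$ be the largest integer with $t\le d^{1/5}$ and $\log^3t\le d/\log(2n)$. Put $\gamma=1/\log t$, $\Lambda=t^3$ and $N=2t\Lambda$.

> **Algorithm 2**
> 1. Put each coordinate in $Z$ independently with probability $\gamma$. Let $z$ be uniformly random on $Z$ and $*$ elsewhere. Find the restriction $x_Z$ of some $x\in\mathrm{Opt}(z)$. Let $P=\{i\in Z:x_i=z_i\}$ and $E=Z\setminus P$. If $|E|\le N$, run the self-reduction and stop.
> 2. Draw a uniformly random sequence $Q$ of $N$ distinct elements of $E$. Cut it into $Q_1,\dots,Q_{2t}$, each of length $\Lambda$. Draw independent uniform $\lambda_1,\dots,\lambda_{2t}\in\{0,\dots,\Lambda\}$ and a uniformly random ordering $\pi$ of $[d]$.
> 3. Let $b_j$ equal $x$ on $P\cup Q_j$ and $*$ elsewhere, except that the first $\lambda_j$ coordinates of $Q_j$ are flipped. Cut $\pi$ into blocks of $t$ slots. Call the coordinates outside $P\cup Q$ *active*, and set $G=\emptyset$.
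> 4. In each block, start with $l=1$ and perform trials $j=1,2,\dots$ until $l>m$. In trial $j$, let $S$ be the set of active coordinates in the slots $W_l$, and let $S^{s}$ be its part in the first $s$ slots.
>    - If $(b_j,S)$ passes, record the resulting sum and increase $l$ by one.
>    - Otherwise, binary search over $\{0,\dots,t\}$ for an $s$ such that $(b_j,S^{s-1})$ passes and $(b_j,S^s)$ fails. Deactivate the coordinate in slot $s$ and add it to $G$.
> 5. Extend $x_Z$ to $Z\cup G$ by Fact 2.2. Decode the other coordinates from the recorded sums.

The binary search is valid because the empty set always passes. A block has at most $m+t\le2t$ trials.

**Theorem 3.3.** Algorithm 2 always outputs a secret, and it makes $O(d/\log d+d^{2/3}\log^{1/3}n)$ queries in expectation.

We assume that $t$ exceeds a large constant. Otherwise the bound is $\Omega(d)$, and we run the self-reduction instead.

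**Lemma 3.4.** The restriction $x_Z$ can be found with $|Z|+1$ queries. Every secret with this restriction is optimal for every $b_j$, and the output is a secret.

*Proof.* Start with $q=z$. Go through $Z$, and star a coordinate $i$ if doing so lowers $F(q)$. If it does, $\mathrm{Opt}(q)$ shrinks to its members that disagree with $z$ at $i$. If it does not, all its members agree with $z$ at $i$. Hence the final optimal secrets lie in $\mathrm{Opt}(z)$, and they disagree with $z$ exactly on the newly starred coordinates.

Any secret $x'$ with restriction $x_Z$ lies in $\mathrm{Opt}(z)$. So for all $y\in H$,
$$\mathrm{err}(b_j,y)-\mathrm{err}(b_j,x')\ge|\Delta(x',y)\cap P|-|\Delta(x',y)\cap E|\ge0.$$

Now let $x'$ be a secret that agrees with the assignment to $Z\cup G$ in step 5. By Lemma 2.3, all recorded sums are correct for $x'$. The coordinates omitted from these sums lie in $Z\cup G$, where $x'$ is known. Fact 2.1 therefore recovers $x'$. ∎

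From now on, $x$ is the lexicographically first secret with restriction $x_Z$. We put $G=\emptyset$ if the algorithm stops in step 1.

**Lemma 3.5.** $\mathbb E|G\cap E|\le8\gamma d/t$.

*Proof.* Fix $z$ with $|E|>N$, and draw $v$ uniformly from $E\setminus Q$. Since $G\cap Q=\emptyset$ and $\mathbb E|E|\le\gamma d$, it suffices to show that $\Pr[v\in G]\le8/t$.

The *reference run* is step 4 on the block of $v$, with $v$ inactive from the start. Call its trial $j$, with set $S$, *bad* if the tests $(b_j,S^s)$ and $(b_j,S^s\cup\{v\})$ have different outcomes for some $s$. If no trial is bad, then by induction the real run has the same test outcomes as the reference run and deactivates the same slots. The reference run never selects the slot $s$ of $v$, since $S^s=S^{s-1}$ there. So in this case $v\notin G$.

Fix $j$ and let $Y=Q_j\cup\{v\}$. Condition on:

- the unordered set $Y$;
- all $Q_i$ and $\lambda_i$ with $i\ne j$;
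- the positions in $\pi$ of all coordinates outside $Y$, and the position of $v$.

All of $Y$ is inactive in the reference run. So these data determine whether it reaches trial $j$, and they determine that trial's set $S$.

The position of $v$ is uniform among the positions left for $Y$, whichever element $v$ is. Hence $(Q_j,v)$ is still a uniformly random ordering of $Y$, independent of $\lambda_j$. Insert $v$ after the first $\lambda_j$ entries of $Q_j$ to obtain a list $v_1,\dots,v_{\Lambda+1}$. This list is uniform for each value of $\lambda_j$. We may therefore condition on it too, and $\lambda_j$ remains uniform.

Fix $s$ and a bit $\beta$. For $0\le r\le\Lambda+1$, let $q_r$ equal $\beta$ on $S^s$, equal $x$ on $P\cup Y$ with $v_1,\dots,v_r$ flipped, and equal $*$ elsewhere. For each $y\in H$, the difference $\mathrm{err}(q_r,y)-\mathrm{err}(q_r,x)$ is nonincreasing in $r$. So the values of $r$ for which $x\in\mathrm{Opt}(q_r)$ form an initial segment.

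Filling in coordinate $v$ of $b_j[S^s\gets\beta]$ gives $q_{\lambda_j}$ or $q_{\lambda_j+1}$. Leaving it starred gives the average of the two corresponding differences. Thus, for all but at most one value of $\lambda_j$, the secret $x$ is optimal for all three queries or for none.

If this holds for every $s$ and $\beta$, then trial $j$ is not bad, by Lemmas 2.3 and 3.4. A union bound over $j,s,\beta$ gives
$$\Pr[v\in G]\le\frac{2t\cdot(t+1)\cdot2}{\Lambda+1}\le\frac8t.\qquad∎$$

**Lemma 3.6.** $\mathbb E|G|\le\frac4\gamma(\ln(2n)+N\ln d)+32d/t$.

*Proof.* Fix $\pi$ and the $\lambda_j$, which are independent of $z$. Steps 3 and 4 can be run with any secret $y$, any set $P'$, and any sequence $Q'$ of $N$ distinct coordinates outside $P'$, in place of $x,P,Q$. They produce a set $G(y,P',Q')$ that is disjoint from $P'$. Define this set to be empty if $Q'$ meets $P'$.

Fix $y$ and $Q'$. Let $P_y$ and $E_y$ be the parts of $Z$ where $y$ agrees and disagrees with $z$, and let $G'=G(y,P_y,Q')$. Given $P_y$, the set $G'$ is fixed. Each of its elements then lies in $E_y$ independently, with probability $\frac{\gamma/2}{1-\gamma/2}\ge\gamma/2$. Hence $X_{y,Q'}=\frac\gamma4|G'|-|G'\cap E_y|$ satisfies
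$$\mathbb E\big[e^{X_{y,Q'}}\mid P_y\big]\le\Big(e^{\gamma/4}\big(1-(1-e^{-1})\gamma/2\big)\Big)^{|G'|}\le1.$$
By Jensen's inequality, $\mathbb E\max(0,\max_{y,Q'}X_{y,Q'})\le\ln(1+nd^N)$.

The algorithm's value of $\frac\gamma4|G|-|G\cap E|$ is either $0$ or $X_{x,Q}$. Averaging over $\pi$ and the $\lambda_j$ and applying Lemma 3.5 finishes the proof. ∎

*Proof of Theorem 3.3.* We have $N\le\gamma d/4$ and $\gamma d\ge\log^2t\cdot\log(2n)$. Each $|E_y|$ has distribution $\mathrm{Bin}(d,\gamma/2)$. By a Chernoff bound, the algorithm stops in step 1 with probability at most $ne^{-\gamma d/16}\le e^{-\gamma d/32}=O(1/d)$.

Finding $x_Z$ and running the passing trials cost $O(d/\log t)$ in expectation. The failing trials and step 5 cost $O(|G|\log t)$. By Lemma 3.6, this has expectation
$$O\big(\log^2t\cdot\log(2n)+t^4\log^3d+(d\log t)/t\big)=O(d/\log t).$$
Finally, $\log t=\Theta\big(\min\{\log d,(d/\log 2n)^{1/3}\}\big)$. ∎

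Markov's inequality turns this into the stated bound on $R(d,n)$.

### 3.3 A Linear Lower Bound Against Randomized Algorithms

**Theorem 3.7.** $R(d,2^d)=\Omega(d)$.

In the hard instance, $H$ is a weighted ball around a hidden center, and a small fraction of the weights are random real numbers. An answer may still carry $\Theta(\log d)$ bits, but they mostly describe these weights. To prove this, we show that few queries cannot distinguish weight $0$ from weight $1$ at most coordinates. We start with a one-dimensional inequality.

**Lemma 3.8.** Let $f$ be a log-concave probability density on $[0,1]$ with mean $p$. Put $a=f(0)$, $b=f(1)$ and $\delta=1-pa-(1-p)b$. Then $\delta\ge0$ and $\sqrt a+\sqrt b\ge2-4\sqrt\delta$.

*Proof.* By symmetry assume $a\le b$. The case $b=0$ is trivial. Otherwise choose $\lambda\in\mathbb R$ so that $g(s)=be^{\lambda(s-1)}$ is a density on $[0,1]$. Let $a'=g(0)$, and let $p'$ be the mean of $g$. Since $g'=\lambda g$, we have $\int(s-p')g'(s)\,ds=0$. Integration by parts gives $p'a'+(1-p')b=1$.

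The ratio $f/g$ is log-concave and equals $1$ at $s=1$. So $\{f\ge g\}$ is an interval containing $1$, which implies $p\ge p'$. Also $a\le a'$, since otherwise $f>g$ on all of $[0,1)$. Therefore
$$\delta=1-b+p(b-a)\ge1-b+p'(b-a)=p'(a'-a)\ge0.$$

For the second claim we may assume $\delta<1/4$, so that $b\ge1-\delta>3/4$. If $\lambda\ge0$ then $p'\ge1/2$. If $\lambda<0$ then $g\ge b$, and $p'\ge b/2$. In both cases $p'\ge1/4$, and so $\sqrt a\ge\sqrt{a'}-2\sqrt\delta$. Finally, direct integration and the convexity of $\sqrt g$ give
$$1=\int g=\frac{\sqrt{a'}+\sqrt b}2\int\sqrt g\le\Big(\frac{\sqrt{a'}+\sqrt b}2\Big)^2.\qquad∎$$

A *rounded sum query* to $w\in[0,1]^L$ specifies $S\subseteq L$ and $\alpha\in\mathbb Z+\frac12$, and returns $\max(0,\lceil w(S)+\alpha\rceil)$.

**Lemma 3.9.** Consider a deterministic algorithm that makes at most $h$ adaptive rounded sum queries. Let $\mu_{v,s}$ be the law of its sequence of answers when $w_v=s$ and the other weights are independent and uniform. Then
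$$\sum_{v\in L}\mathrm{TV}(\mu_{v,0},\mu_{v,1})^4\le256h.$$

*Proof.* Consider a sequence of answers that arises on a set of positive volume, and let $K$ be the closure of that set. Then $K$ is the intersection of the cube with at most $h$ slabs or halfspaces. By the Brunn–Minkowski inequality, the sections of $K$ in any direction, with their volumes divided by $\mathrm{vol}(K)$, form a log-concave density. Let $a_v,b_v,\delta_v$ be the quantities of Lemma 3.8 for the direction of coordinate $v$.

Decomposing $K$ into pyramids with apex at its centroid $p$ gives
$$|L|=\sum_{\text{facets }\Phi}\frac{\mathrm{dist}_2(p,\mathrm{aff}\,\Phi)\cdot\mathrm{area}(\Phi)}{\mathrm{vol}(K)}.$$
The facets in the hyperplanes $w_v=0$ and $w_v=1$ together contribute $1-\delta_v$. The facets perpendicular to any one direction contribute at most $1$ in total. This is the inequality $\delta\ge0$ for that direction, after rescaling the support to $[0,1]$. The facets that do not lie on the boundary of the cube have at most $h$ directions. Thus $|L|\le\sum_v(1-\delta_v)+h$, that is,
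$$\sum_v\delta_v\le h.\tag{1}$$

Now choose $K$ at random, with probability $\mathrm{vol}(K)$. Answers change only across hyperplanes $w(S)\in\mathbb Z+\frac12$, and these meet each facet of the cube in a null set. So $\mu_{v,0}$ and $\mu_{v,1}$ are supported on the sequences of positive volume, with probabilities $a_v\mathrm{vol}(K)$ and $b_v\mathrm{vol}(K)$. In particular $\mathbb Ea_v=\mathbb Eb_v=1$.

Let $y=\sqrt{a_v}+\sqrt{b_v}$. Then $\mathbb E(\sqrt{a_v}-\sqrt{b_v})^2=4-\mathbb Ey^2$. We apply Cauchy–Schwarz, then $y^2\ge4y-4$, and then Lemma 3.8:
$$\mathrm{TV}(\mu_{v,0},\mu_{v,1})^2=\tfrac14(\mathbb E|a_v-b_v|)^2\le4-\mathbb Ey^2\le8-4\,\mathbb Ey\le16\,\mathbb E\sqrt{\delta_v}.$$
Hence $\mathrm{TV}(\mu_{v,0},\mu_{v,1})^4\le256\,\mathbb E\delta_v$. Sum over $v$ and use (1). ∎

**The hard distribution.** Let $\theta=\lfloor d/50\rfloor+\frac12$.

1. Draw a center $c\in\{0,1\}^d$ uniformly.
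2. Put each coordinate in $L$ independently with probability $1/100$.
3. Let the weights $w_i$ be independent and uniform on $[0,1]$ for $i\in L$. Let $w_i=1$ for $i\notin L$.
4. Let $H=\{x:w(\Delta(x,c))\le\theta\}$.

For a query $q$, let $M(q)$ be the set of unstarred coordinates where it differs from $c$. Define
$$\tilde F(q)=\max(0,\lceil w(M(q))-\theta\rceil).$$

**Claim 3.10.** If $|L|\le\theta$, then $F=\tilde F$, and every secret is within distance $2\theta$ of $c$.

*Proof.* Write $M=M(q)$ and $r=\tilde F(q)$. A secret $x$ disagrees with $q$ on $M\setminus\Delta(x,c)$, which has weight at least $w(M)-\theta$. All weights are at most $1$, so $F(q)\ge r$.

Conversely, $|M\setminus L|\ge w(M)-\theta$, so $M\setminus L$ has at least $r$ elements. Remove $r$ of them from $M$. What remains is $\Delta(x,c)$ for a secret $x$ with $\mathrm{err}(q,x)=r$.

Finally, a secret differs from $c$ in at most $\theta$ coordinates outside $L$. ∎

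*Proof of Theorem 3.7.* Let $d$ be large. By Yao's principle, it suffices to rule out a deterministic algorithm with $h\le10^{-9}d$ queries that succeeds with probability $2/3$ on this distribution. Run such an algorithm against $\tilde F$, for at most $h$ queries, and let $\hat x$ be its output. Since $|L|\le\theta$ with probability $1-o(1)$, Claim 3.10 gives
$$\mathbb E\,\mathrm{dist}(\hat x,c)\le\tfrac23\cdot\tfrac d{25}+\tfrac d3+o(d)=0.36d+o(d).\tag{2}$$

Fix a coordinate $v$. Let $\omega$ consist of $L\setminus\{v\}$ and the bits of $c$ other than $c_v$. Given $\omega$, let $\nu_{\omega,\beta}$ be the law of the answers when $c_v=\beta$ and $w_v=1$. Let $\nu_\omega$ be their law when $w_v=0$. This last law does not depend on $c_v$. Put $\varepsilon_v=\mathbb E\,\mathrm{TV}(\nu_{\omega,c_v},\nu_\omega)$.

Given $c$ and $L$, each query to $\tilde F$ is a rounded sum query to the weights on $L$. For $v\in L$, the two laws in Lemma 3.9 are $\nu_\omega$ and $\nu_{\omega,c_v}$. The event $v\in L$ has probability $1/100$ and is independent of $(\omega,c_v)$. Averaging Lemma 3.9 and using Jensen's inequality, we obtain
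$$\Big(\frac1d\sum_v\varepsilon_v\Big)^4\le\frac{25600\,h}d\le10^{-4}.$$

Conditioned on $v\notin L$, the probability that $\hat x_v=c_v$ is at most
$$\tfrac12+\tfrac12\,\mathbb E\,\mathrm{TV}(\nu_{\omega,0},\nu_{\omega,1})\le\tfrac12+\varepsilon_v,$$
by the triangle inequality through $\nu_\omega$. Hence $\mathbb E\,\mathrm{dist}(\hat x,c)\ge0.99\,(0.5-0.1)\,d=0.396d$, which contradicts (2). ∎

**Corollary 3.11.** $R(d,n)=\Omega(d/\log d+\log n)$ and $D(d,n)=\Omega(d/\log d+\min(n,d))$.

*Proof.* The term $d/\log d$ is the counting bound for one secret. Padding the secrets with zeros shows that both complexities are nondecreasing in $d$. Theorem 3.7 in dimension $\lfloor\log n\rfloor$ then gives the bound on $R$.

Let $k=\min(n,d)$. Suppose that a deterministic algorithm handles $k$ secrets in dimension $k$ with $h<k$ queries. Run it for at most $h$ queries on an arbitrary nonempty $H\subseteq\{0,1\}^k$. Form $H'\subseteq H$ from one arbitrary secret and one optimal secret for each query. Then $|H'|\le k$, and $H'$ produces the same answers, so the algorithm outputs a point of $H'$. It therefore works for every $H$, and $h=\Omega(k)$ by Theorem 3.7. ∎

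## 4 An Optimal Algorithm for Problem 2

The tests of Lemma 2.3 also speed up the prefix search of [PW24]. Suppose that $n\le d^C$ for a fixed integer $C\ge1$. Put $r_0=4C+4$ and $t=\lfloor d^{1/(4r_0)}\rfloor$.

**Overview of Algorithm 3.** We maintain the prefixes of all secrets, in a random coordinate order. When all tests on a prefix pass, they reveal its extension and certify that it has no other.

> **Algorithm 3**
> 1. Order the coordinates uniformly at random. Find all prefixes of length $\lceil d/\log d\rceil$ bit by bit, with two queries per prefix and coordinate.
> 2. Cut the remaining coordinates into blocks of $t$ slots. For each block and each current prefix $p$, run the tests $(p,W_1),\dots,(p,W_m)$. If all pass, decode the unique extension of $p$. Otherwise find all its extensions bit by bit.

**Theorem 4.1.** Algorithm 3 always learns $H$, and it makes $O_C(nd/\log d)$ queries in expectation. This matches the $\Omega(nd/\log d)$ lower bound of [PW24].

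We need a bound on the number of close pairs. It follows from a standard eigenvalue estimate (see [Hay06]).

**Lemma 4.2.** A set $K$ of at most $n$ points in a cube of dimension at most $d$ has at most $n(4d\ell)^{r/2}$ ordered pairs at distance $r$, where $\ell=\log n+r\log(d+1)$.

*Proof.* At most $2^\ell$ points lie within distance $r$ of $K$. Let $A$ be the adjacency matrix of the subgraph that they induce. By the edge-isoperimetric inequality, any $s$ points of a cube span at most $\frac12s\log s$ edges. So the vertices can be removed one at a time, each having degree at most $\ell$ when it is removed.

This writes $A=B+B^\top$, where $B$ is a $0/1$ matrix with row sums at most $\ell$ and column sums at most $d$. Hence $\|A\|\le2\sqrt{d\ell}$. The number of pairs is at most $\mathbf 1_K^\top A^r\mathbf 1_K\le n\|A\|^r$. ∎

*Proof of Theorem 4.1.* Correctness follows from Lemma 2.3 and Fact 2.1. Step 1 and the tests cost $O_C(nd/\log d)$.

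Consider a block $T$, and let $U$ be the set of all earlier coordinates. Condition on $V=U\cup T$, and let $K$ be the projection of $H$ to $V$. Then $T$ is a uniformly random subset of $V$ of its size, and $|T|/|V|\le\tau:=(t\log d)/d$.

Call an ordered pair of distinct points of $K$ *bad* if more than half of their differences lie in $T$. By Lemma 3.2, every extension of a prefix with a failing test is the first member of a bad pair. So the bit-by-bit work on $T$ is at most $2t$ times the number of bad pairs.

A pair at distance $r$ is bad with probability at most $2^r\tau^{(r+1)/2}$. For $r\le r_0$ we have $\ell=O_C(\log d)$. By Lemma 4.2, the expected number of bad pairs at such a distance is at most
$$n\sqrt\tau\,(16\,\ell\,t\log d)^{r/2}\le n\,d^{-1/2+1/64+1/8+o(1)}=O_C(nd^{-1/4}).$$
For large $d$ we have $2\sqrt\tau\le d^{-1/4}$. The distances $r>r_0$ therefore contribute at most $n^2\sum_{r>r_0}d^{-r/4}=O(n/d)$. Summing over the blocks, the expected bit-by-bit work in step 2 is $O_C(nd^{3/4})$. ∎

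## 5 The Extra Character With Many Colors

With two colors, finding one of arbitrarily many secrets takes $\Theta(d)$ queries with or without the extra character. With more colors, the character gives a polynomial advantage.

**Theorem 5.1.** Let $k$ be a prime power, let $d=k+1$, and let $H\subseteq\mathbb F_k^d$ be an arbitrary nonempty set. Finding one secret requires $\Omega(d^2)$ randomized queries from $\mathbb F_k^d$. If queries may contain $*$, then $O(d^{3/2})$ suffice in expectation.

*Proof.* For the lower bound, hide a random one of the $k^2$ cosets of the perfect Hamming code of length $k+1$. Every query outside $H$ returns $1$ and eliminates one coset.

For the upper bound, let $A(q)$ be the largest number of coordinates in which a secret agrees with $q$. This is $d$ minus the oracle's answer. Suppose that $q$ has $f\ge1$ stars and that some secret agrees with all its other coordinates. Choose $\lfloor f/p\rfloor$ disjoint groups of $p=\lceil\sqrt f\rceil$ starred coordinates.

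For each group in turn, try uniformly random fillings until $A$ increases, and keep the successful filling. A currently optimal secret gains an agreement with probability $\Omega(p/k)$. All groups together therefore cost $O(k)$ queries in expectation.

Next, go through the coordinates and star each one whose starring leaves $A$ unchanged. The set of optimal secrets only shrinks during this pass, and all its members agree with every retained coordinate. So the invariant is restored, with at most $f-\lfloor f/p\rfloor$ stars.

Each such phase costs $O(d)$ in expectation and lowers $f$ by $\Omega(\sqrt f)$. Starting from $*^d$, we reach $f=0$ after $O(\sqrt d)$ phases. ∎

## 6 Conclusions and Open Problems

Additional secrets can remove the entire logarithmic saving of coin weighing. This takes $\Theta(d)$ secrets against a deterministic codebreaker and $2^{\Theta(d)}$ secrets against a randomized one.

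Our bounds do not match in two transition ranges: $d/\log^3d\ll\log n\ll d$ for $R$, and $n=d^{1-o(1)}$ with $n\ll d$ for $D$. We expect that $R(d,n)=\Theta(d/\log d+\log n)$. It is also open whether Theorem 4.1 extends to superpolynomial $n$, and whether the exponent $3/2$ in Theorem 5.1 can be improved.
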